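# How Much Noise Can Memory Add? Variance Comparison for the Friedkin–Johnsen Model with Memory and Higher-Order Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FJ-MM model of Raineri, Zino and Proskurnikov has the same stability condition and equilibrium as its memoryless *comparison model*. We ask whether the comparison model also predicts the size of fluctuations when both are driven by the same uncorrelated noise. For every stable system with $n$ agents and memory depth $L$, we prove that the stationary variance of any nonnegative combination of opinions lies between $1/(4nL)$ and $4n$ times its comparison value. No assumption on the graph is needed, and for $L\ge2$ both bounds are optimal up to the factor 4. For strongly connected networks whose common susceptibility tends to one, we find the exact limit of each agent's variance ratio. Its largest value over all memories is determined by a minimum feedback arc set. On connected reciprocal networks without self-loops, memory of depth $L$ can reach the worst-case weighted total variance if and only if the graph is $(L+1)$-colorable. Finally, on reciprocal networks, memory in which each agent treats all neighbors alike never increases that total, provided the noise variances are inversely proportional to the weights.

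## 1 Introduction

In the Friedkin–Johnsen (FJ) model [2], agents repeatedly average the opinions of others while staying attached to their innate opinions. If the updates are perturbed, for instance by misunderstandings or outside news, the opinions fluctuate around the equilibrium. The equilibrium is then informative only if these fluctuations are moderate.

### The FJ-MM Model and Its Comparison Model

Raineri, Zino and Proskurnikov [1] let agents also use past opinions, whether remembered or relayed by intermediaries. They analyze the resulting FJ-MM model through a comparison model, which keeps every influence weight and discards every time lag. For second-hand influence, the comparison model is the higher-order model of [3].

They show that the lags affect neither stability nor the equilibrium, and can only slow convergence. Stability and equilibria under link-dependent memory are also studied in [4], for binary opinions.

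### The Question Under Study

*How different can the fluctuations of the FJ-MM model be from those of its comparison model?*

The induced gains of a positive system do not depend on constant delays (see, e.g., [5]). The variance is a squared $H_2$ norm, and it does depend on them. One might expect memory to smooth the noise. This is true when all links share one lag distribution, by Littlewood's subordination principle [10]. In general, however, lags can make copies of a shock arrive together after traveling along different routes.

Without delays, the variance of noisy consensus is known exactly for symmetric and reversible weights [6, 7]. Delays are treated in [8, 9] for continuous-time Laplacian dynamics, with exact formulas in cases that decouple into modes. We know of no earlier variance comparison that holds for arbitrary directed networks and arbitrary lags.

The closest work for undirected networks concerns parallel Gibbs sampling. Updating color classes in turn gives an exact sampler [12], and stale reads preserve the mean of a stable Gaussian sampler but distort its covariance [13]. Our coloring construction is the analogue of [12], and the auxiliary Lemma 2 uses the walk-sum idea of [11]. What we add there is the converse: a memory that attains the worst case must encode a coloring.

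### Structure and Contributions of the Paper

Section 2 defines the noisy model. Section 3 proves the main result, a two-sided comparison for arbitrary networks (Theorem 1). It then computes the exact ratio on strongly connected networks as a common susceptibility tends to one (Theorem 2). Two use cases of [1] turn out to be extremal up to the factor 4.

Section 4 treats reciprocal networks. It relates the worst memory to graph coloring (Theorem 3). It also proves a matrix version of Littlewood's inequality, which shows that the "recent memory" of [1] cannot raise the total variance under suitably normalized noise (Theorem 4). Section 5 states what remains open.

## 2 Model Definition and Framework

### 2.1 Preliminaries and Notation

The agents form the set $\mathcal V=\{1,\dots,n\}$. We write $[v]$ for the diagonal matrix with diagonal $v$, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The spectral radius, spectral norm and Frobenius norm are $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. For a scalar sequence, $\|h\|_2^2=\sum_t h(t)^2$.

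A graph is *$k$-colorable* if its nodes can be given $k$ colors so that the ends of every edge differ. A graph with a self-loop is not $k$-colorable for any $k$.

We use the inequality [14, Theorem 341]
$$
\sum_{k,l\ge0}\frac{h(k)h(l)}{1+\max(k,l)}\le 4\|h\|_2^2\qquad(h\ge0).\tag{1}
$$

### 2.2 The Noisy FJ-MM Model

Let $\Lambda$ be diagonal with entries in $[0,1]$. Let $W^{(1)},\dots,W^{(L)}$ be nonnegative matrices whose sum $\bar W$ is row-stochastic. Put $A_\ell=\Lambda W^{(\ell)}$ and $\bar A=\Lambda\bar W$. We study
$$
x(t+1)=\sum_{\ell=1}^LA_\ell\,x(t+1-\ell)+(I-\Lambda)s+\xi(t+1),\tag{2}
$$
where $s$ is the vector of innate opinions. For $\xi=0$ this is the model of [1].

**Definition 1.** A *splitting of depth $L$* of a nonnegative matrix is an $L$-tuple of nonnegative matrices, possibly zero, that sum to it. The *comparison model* of (2) is obtained by replacing $(A_1,\dots,A_L)$ with the splitting $(\bar A)$ of depth one.

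**Assumption 1.** Throughout, $\rho(\bar A)<1$. The variables $\xi_j(t)$, $j\in\mathcal V$, $t\in\mathbb Z$, are centered and pairwise uncorrelated. Their variances $q_j$ do not depend on $t$ and are not all zero.

Define the impulse response by $H(t)=0$ for $t<0$, $H(0)=I$, and $H(t)=\sum_\ell A_\ell H(t-\ell)$ for $t\geq1$. By induction,
$$
H(t)\ge0,\qquad H(t)\mathbf 1\le\mathbf 1.\tag{3}
$$

An *arc* is a triple $(u,v,\ell)$ with positive weight $(A_\ell)_{uv}$. It leads from $u$ to $v$ and has *lag* $\ell$. A *timed walk* $\gamma$ is a starting node followed by a possibly empty sequence of consecutive arcs. Its *length* $N(\gamma)$ is the number of arcs, its *duration* $T(\gamma)$ is the sum of their lags, and its weight $w(\gamma)$ is the product of their weights. Then
$$
H_{ij}(t)=\sum_{\gamma:\,i\to j,\ T(\gamma)=t}w(\gamma),\qquad
(\bar A^k)_{ij}=\sum_{\gamma:\,i\to j,\ N(\gamma)=k}w(\gamma).\tag{4}
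$$

In particular, $\sum_tH(t)=(I-\bar A)^{-1}$. Hence (2) has the stationary solution $x(t)=\bar x+\sum_{k\ge0}H(k)\xi(t-k)$, where $\bar x=(I-\bar A)^{-1}(I-\Lambda)s$. For this solution,
$$
\operatorname{Var}(b^\top x)=\sum_jq_j\sum_{t\ge0}\big(b^\top H(t)e_j\big)^2.\tag{5}
$$
We write $\operatorname{Var}_0$ for variances in the comparison model.

If $\bar A$ is irreducible, the *period* $p$ of a splitting is the greatest common divisor of the durations of its closed timed walks. As for Markov chains, the closed walks through any one node give the same divisor. Moreover, all timed walks from a fixed root to a node $v$ have the same duration modulo $p$. This defines a *phase* $\varphi:\mathcal V\to\{0,\dots,p-1\}$ with
$$
\ell\equiv\varphi(v)-\varphi(u)\pmod p\quad\text{for every arc }(u,v,\ell).\tag{6}
$$

### 2.3 Main Use Cases

We return to two scenarios from [1]. In both, $W$ is stochastic.

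**Secondary neighbors** (Use Case 1 of [1], with a common weight). Here $W^{(1)}=(1-\beta)W$ and $W^{(2)}=\beta W^2$, with $0<\beta<1$.

**Recent memory** (Use Case 4 of [1], extended to any depth). Here $W^{(\ell)}=[\beta^{(\ell)}]W$, where the vectors $\beta^{(\ell)}\ge0$ sum to $\mathbf 1$. Each agent has her own lag distribution and applies it to all her neighbors.

## 3 Variance Comparison on Arbitrary Networks

### 3.1 Comparison Bounds

By (4) and (5), the variance counts pairs of walks with equal durations, while the comparison variance counts pairs with equal lengths. The next lemma bounds the first count using lengths alone.

**Lemma 1.** *Let $b,c\ge0$, $h(t)=b^\top H(t)c$ and $h_0(k)=b^\top\bar A^kc$. For every splitting of $\bar A$,*
$$
\|h\|_2^2\le n\,\Phi,\qquad\text{where}\quad \Phi:=\sum_{k,l\ge0}\frac{h_0(k)h_0(l)}{1+\max(k,l)}.
$$

*Proof.* Give a timed walk $\gamma$ with nodes $v_0,\dots,v_N$ the mass $\mu(\gamma)=b_{v_0}w(\gamma)c_{v_N}$. The total mass is finite. Set
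$$
K(\gamma,\gamma')=\frac1{1+\max(N(\gamma),N(\gamma'))}.
$$
By (4), $\Phi=\sum_{\gamma,\gamma'}K(\gamma,\gamma')\mu(\gamma)\mu(\gamma')$. Let $\Phi_=$ and $\Phi_<$ be the parts of this sum with $T(\gamma)=T(\gamma')$ and with $T(\gamma)<T(\gamma')$. By symmetry, $\Phi=\Phi_=+2\Phi_<$.

Call an index $k$ a *repetition* of $\gamma$ if $v_k\in\{v_0,\dots,v_{k-1}\}$, and let $R(\gamma)$ count the repetitions. Since $N(\gamma)+1\le n+R(\gamma)$, we have
$$
1\le K(\gamma,\gamma')\,\big(n+R(\gamma)+R(\gamma')\big).
$$
Multiply by $\mu(\gamma)\mu(\gamma')$ and sum over pairs with equal durations. This gives
$$
\|h\|_2^2\le n\Phi_=+2\Psi,\qquad
\Psi:=\sum_{T(\gamma)=T(\gamma')}R(\gamma)K(\gamma,\gamma')\mu(\gamma)\mu(\gamma').
$$
It remains to show that $\Psi\le n\Phi_<$.

Take a walk $\gamma$ with a marked repetition $k$, and put $v=v_k$. Cut out the closed timed walk $\omega$ between the first visit to $v$ and index $k$. Let $\eta$ be the walk that remains. The triple $(\eta,v,\omega)$ determines $(\gamma,k)$, because $\omega$ must be reinserted at the first visit of $\eta$ to $v$. Furthermore,
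$$
\mu(\gamma)=\mu(\eta)w(\omega),\qquad T(\gamma)=T(\eta)+T(\omega)>T(\eta),\qquad K(\gamma,\gamma')\le K(\eta,\gamma').
$$
Fix $\eta$, $v$ and $\gamma'$. The condition $T(\gamma)=T(\gamma')$ prescribes the duration of $\omega$. Summing over $\omega$ by (4), we obtain
$$
\Psi\le\sum_{T(\eta)<T(\gamma')}K(\eta,\gamma')\mu(\eta)\mu(\gamma')\sum_{v\in\mathcal V}H_{vv}\big(T(\gamma')-T(\eta)\big).
$$
The inner sum is at most $n$ by (3). ∎

**Theorem 1.** *Under Assumption 1, for every splitting of depth $L$ and every $b\ge0$,*
$$
\frac1{4nL}\operatorname{Var}_0(b^\top x)\ \le\ \operatorname{Var}(b^\top x)\ \le\ 4n\operatorname{Var}_0(b^\top x).
$$

*Proof.* Take $c=e_j$ in Lemma 1. Together with (1), the lemma gives $\|h\|_2^2\le n\Phi\le4n\|h_0\|_2^2$.

For the other direction, apply Lemma 1 to the splitting of depth one. This gives $\|h_0\|_2^2\le n\Phi$, with the same $\Phi$. Every timed walk of the given splitting satisfies $1+T\le L(1+N)$. Therefore
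$$
\Phi=\sum_{\gamma,\gamma'}K(\gamma,\gamma')\mu(\gamma)\mu(\gamma')
\le L\sum_{t,t'\ge0}\frac{h(t)h(t')}{1+\max(t,t')}\le4L\|h\|_2^2 .
$$
Multiply both estimates by $q_j$, sum over $j$, and use (5). ∎

The theorem covers each individual opinion and the average opinion. Its upper bound depends on neither the depth of memory nor the stability margin.

**Remark 1.** The theorem holds for every discrete-time positive delay system, that is, whenever $A_\ell\ge0$ and $\bar A=\sum_\ell A_\ell$ has $\rho(\bar A)<1$. Indeed, $y=(I-\bar A)^{-1}\mathbf 1$ is positive and satisfies $\bar Ay\le y$. Hence $H(t)y\le y$, so $H_{vv}(t)\le1$, which is all that Lemma 1 needs.

### 3.2 A Special Case: Homogeneous Weak Anchorage

**Assumption 2.** The matrices $W^{(\ell)}$ and the variances $q_j$ are fixed, $\bar W$ is irreducible, and $\Lambda=\sigma I$ with $\sigma\uparrow1$.

Let $\pi$ be the stationary distribution of $\bar W$ and $p_0$ its period. Let $\bar\ell=\sum_\ell\ell\,\pi^\top W^{(\ell)}\mathbf 1$ be the mean lag. The numbers $f_{uv}=\pi_u\bar W_{uv}$ sum to one, and their row and column sums agree at each node. The minimum weight of a feedback arc set is
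$$
\operatorname{fas}(\bar W)=\min_{r}\sum_{u,v:\ r(v)\le r(u)}f_{uv},
$$
where $r$ ranges over bijections $\mathcal V\to\{0,\dots,n-1\}$.

Delays are known to change the period of an averaging process [16]. Here the period and the mean lag together determine the variance.

**Theorem 2.** *Under Assumptions 1 and 2, for every agent $i$,*
$$
\lim_{\sigma\uparrow1}\frac{\operatorname{Var}(x_i)}{\operatorname{Var}_0(x_i)}=\frac{p}{p_0\,\bar\ell}.\tag{7}
$$
*The largest value of this limit over all splittings of $\bar W$, of any depth, is*
$$
\frac1{p_0\operatorname{fas}(\bar W)}\le n,
$$
*and it is attained at depth $n$.*

*Proof.* Run a Markov chain $X_k$ from $i$, choosing the arc $(u,v,\ell)$ at $u$ with probability $W^{(\ell)}_{uv}$. Let $S_k$ be the sum of the first $k$ lags, and let $\nu(t)=\min\{k:S_k\ge t\}$. Fix $j$, and let $E_t$ be the event that $(X_k,S_k)=(j,t)$ for some $k$. By (4),
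$$
H_{ij}(t)=\mathbb E\big[\sigma^{\nu(t)}1_{E_t}\big].
$$

The times at which $E_t$ occurs form a delayed renewal process inside one residue class modulo $p$. Its increments have span $p$ and mean $\bar\ell/\pi_j$. By the renewal theorem [15, Chapter XIII], $\mathbb P(E_t)$ tends along this class to the span divided by the mean, namely $p\pi_j/\bar\ell$. By the ergodic theorem, $\nu(t)/t\to1/\bar\ell$ almost surely.

Write $\sigma=e^{-\varepsilon}$. If $\varepsilon\to0$ and $\varepsilon t\to y>0$ along the class, then $H_{ij}(t)\to(p\pi_j/\bar\ell)e^{-y/\bar\ell}$. Also $H_{ij}(t)\le e^{-\varepsilon t/L}$. Dominated convergence gives
$$
\varepsilon\sum_tH_{ij}(t)^2\ \longrightarrow\ \frac1p\int_0^\infty\Big(\frac{p\pi_j}{\bar\ell}\Big)^2e^{-2y/\bar\ell}\,dy=\frac{p\,\pi_j^2}{2\bar\ell}.
$$
The comparison model has period $p_0$ and mean lag 1. So (7) follows from (5).

Next, since lags are positive, (6) shows that every arc satisfies
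$$
\ell\ge\varphi(v)-\varphi(u)+p\,1_{\{\varphi(v)\le\varphi(u)\}}.
$$
Average this with the weights $\pi_uW^{(\ell)}_{uv}$. The phase differences cancel, leaving
$$
\frac{\bar\ell}{p}\ge\sum_{\varphi(v)\le\varphi(u)}f_{uv}\ge\operatorname{fas}(\bar W).\tag{8}
$$
The last step follows by breaking the ties in $\varphi$ arbitrarily.

Conversely, take any $r:\mathcal V\to\{0,\dots,k-1\}$ and give each link $(u,v)$ the single lag
$$
\ell_{uv}=r(v)-r(u)+k\,1_{\{r(v)\le r(u)\}}\in\{1,\dots,k\}.\tag{9}
$$
Then $k$ divides $p$, and $\bar\ell=k\sum_{r(v)\le r(u)}f_{uv}$. With $k=n$ and an optimal bijection $r$, equality holds throughout (8). For this splitting $n\operatorname{fas}(\bar W)=\bar\ell\ge1$, which proves the bound by $n$. ∎

### 3.3 Examples

The first two examples show that, for every $n$ and every $L\ge2$, neither bound of Theorem 1 can be improved by more than the factor 4. In both, $W$ is the permutation matrix of a directed ring.

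**Example 1 (Secondary neighbors amplify noise).** An arc of lag $\ell$ advances $\ell$ places along the ring, so $p=n$. The graph of $\bar W$ has closed walks of lengths $2n$ and $2n-1$, so $p_0=1$. The limit (7) is $n/(1+\beta)$, which approaches $n$ as $\beta\to0$. Ignoring the lag of second-hand information can thus understate the variance by a factor close to the size of the group.

**Example 2 (Recent memory suppresses noise).** Let $W^{(L-1)}=\delta W$ and $W^{(L)}=(1-\delta)W$, with $0<\delta<1$. Then $p=1$, $p_0=n$ and $\bar\ell=L-\delta$. The limit (7) is $1/(n(L-\delta))$.

For fixed $\sigma<1$, the variances are continuous in $W$. Ratios arbitrarily close to these values therefore also occur with strictly positive $W$.

**Example 3 (The condition $b\ge0$ is needed).** Take Example 1 with $n=2$, $\beta=1/2$ and $q_1=q_2=1$. The rows of $\bar W$ coincide, so $\operatorname{Var}_0(x_1-x_2)=2$ for all $\sigma$. Each $H(t)$ is a multiple of $W^t$, so $\operatorname{Var}(x_1-x_2)=2\operatorname{Var}(x_1)$, which diverges as $\sigma\uparrow1$. The polarization index of [1], evaluated at $x(t)$, is $(x_1-x_2)^2/4$. Its expectation stays bounded in the comparison model and diverges in the FJ-MM model.

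## 4 Reciprocal Networks

For a positive vector $m$, define the *weighted total variances*
$$
J=\sum_im_i\operatorname{Var}(x_i),\qquad J_0=\sum_im_i\operatorname{Var}_0(x_i),
$$
and put $B=[m]^{1/2}\bar A[m]^{-1/2}$. We call the network *reciprocal*, with weights $m$, if $B$ is symmetric.

For example, suppose agents weight their neighbors equally on an undirected graph with degrees $d_i>0$, and all $\lambda_{ii}>0$. This network is reciprocal with $m_i=d_i/\lambda_{ii}$. Reciprocity is a condition on the comparison model only, so the lags may be asymmetric.

### 4.1 Worst-Case Memory and Graph Coloring

In this subsection the network is reciprocal and connected, and $n\ge2$. Set
$$
G=(I-B)^{-1},\qquad J_*=\sum_om_oq_oG_{oo}.
$$

**Lemma 2.** *Every splitting of depth $L$ satisfies $J_*/(2L)\le J\le J_*$. Moreover, $J_0\le J_*<2J_0$.*

*Proof.* The formula $B_\ell=[m]^{-1/2}A_\ell^\top[m]^{1/2}$ is a bijection between splittings of $\bar A$ and splittings of $B$. The impulse response of $(B_\ell)$ is $\hat H(t)=[m]^{-1/2}H(t)^\top[m]^{1/2}$. By (5),
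$$
J=\sum_om_oq_oC_o(0),\qquad C_o(d):=\sum_{i,t}\hat H_{oi}(t+d)\hat H_{oi}(t).
$$

Let $\omega=(v_0,\dots,v_N)$ be a closed walk at $o$ in the graph of $B$. Write $B(\omega)$ for the product of its weights, so that $\sum_\omega B(\omega)=G_{oo}$. For each step $a$, draw a forward lag $\tau_a$ and a backward lag $\tau_a'$, all independent, with
$$
\mathbb P(\tau_a=\ell)=\frac{(B_\ell)_{v_{a-1}v_a}}{B_{v_{a-1}v_a}},\qquad
\mathbb P(\tau'_a=\ell)=\frac{(B_\ell)_{v_av_{a-1}}}{B_{v_av_{a-1}}}.
$$
Put $Z_k=\sum_{a\le k}\tau_a-\sum_{a>k}\tau'_a$. Then $Z_0\le0\le Z_N$, and each increment $\tau_k+\tau_k'$ lies in $[2,2L]$.

Cutting $\omega$ at $k$ and reversing the second part gives two walks from $o$ with a common endpoint. Every such pair arises exactly once, and the weight is preserved because $B$ is symmetric. Since $Z$ is strictly increasing,
$$
C_o(d)=\sum_\omega B(\omega)\sum_k\mathbb P(Z_k=d)=\sum_\omega B(\omega)\,\mathbb P\big(d\in\{Z_0,\dots,Z_N\}\big).\tag{10}
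$$
Hence $C_o(0)\le G_{oo}$. The sequence $Z$ always meets $\{-L+1,\dots,L\}$, and $C_o(d)\le C_o(0)$ by Cauchy–Schwarz. Hence $G_{oo}\le2L\,C_o(0)$.

In the comparison model, $C_o(0)=[(I-B^2)^{-1}]_{oo}$. The strict bound follows because $2(I-B^2)^{-1}-G=(I+B)^{-1}$ is positive definite. ∎

The next lemma uses the standard rounding of a circular coloring [17].

**Lemma 3.** *Suppose that a splitting of depth $L$ and period $p$ satisfies $\ell+\ell'=p$ for all pairs of arcs $(u,v,\ell)$, $(v,u,\ell')$. Then the graph is $(L+1)$-colorable.*

*Proof.* Let $k=\max(1,p-L)$. All lags lie in $[k,p-k]$, so (6) gives $|\varphi(u)-\varphi(v)|\ge k$ on every edge. Thus $\lfloor\varphi/k\rfloor$ is a proper coloring. It uses at most $\lceil p/k\rceil\le\lceil(L+k)/k\rceil\le L+1$ colors. ∎

**Theorem 3.** *Let Assumption 1 hold on a connected reciprocal network with $n\ge2$. Some splitting of depth $L$ attains $J=J_*$ if and only if the graph is $(L+1)$-colorable.*

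*Proof.* We work with splittings of $B$.

Given a proper coloring $r:\mathcal V\to\{0,\dots,L\}$, use the lags (9) with $k=L+1$. They are at most $L$, and opposite lags sum to $L+1$. For every closed walk, $Z_0$ is a multiple of $L+1$ and all increments equal $L+1$. So $Z$ passes through zero, and (10) gives $J=J_*$.

Conversely, let $J=J_*$, and choose $o$ with $q_o>0$. By (10), $Z$ passes through zero for every closed walk at $o$ and every choice of lags that has positive probability.

Fix arcs $(u,v,\ell)$ and $(v,u,\ell')$, and put $g=\ell+\ell'$. Let $\gamma,\gamma'$ be timed walks from $o$ to $u$, and choose an integer $M$ with $Mg>|T(\gamma)-T(\gamma')|$. Consider the closed walk that follows $\gamma$, makes $M$ round trips $u\to v\to u$, and returns along $\gamma'$ reversed.

Use the lags of $\gamma$ as forward lags on the first part, and those of $\gamma'$ as backward lags on the last part. In the middle, always use $\ell$ for the direction $u\to v$ and $\ell'$ for the direction $v\to u$. Along the middle part, $Z$ then takes the values
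$$
T(\gamma)-T(\gamma')+jg,\qquad j=-M,\dots,M.
$$
The first value is negative and the last is positive, so one of them is zero. Hence $g$ divides $T(\gamma)-T(\gamma')$.

Now take $\gamma$ to be $\gamma'$ followed by an arbitrary closed timed walk at $u$. It follows that $g$ divides $p$. Since $g$ is itself the duration of a closed timed walk, $g=p$. Lemma 3 applies. ∎

Thus, without self-loops, $J_*$ is the exact worst case over all memories. The least depth that reaches it is the chromatic number minus one. On bipartite networks $J_*=J_0$, so no memory can increase $J$.

**Corollary 1.** *Fix $L\ge2$. Given a reciprocal network with rational data and a rational threshold, it is NP-hard to decide whether some splitting of depth $L$ makes $J$ at least that threshold.*

*Proof.* Given a connected simple graph, take equal neighbor weights, $\Lambda=I/2$, $m_i=d_i$ and $q=\mathbf 1$. The threshold $J_*$ is rational and computable in polynomial time, because $G_{oo}=[(I-\bar A)^{-1}]_{oo}$. By Theorem 3, the question is whether the graph is $(L+1)$-colorable, which is NP-complete [18]. ∎

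When the depth is too small for a coloring, the worst case can still be found under weak anchorage. Define the maximum $L$-cut by
$$
\operatorname{cut}_L=\max_{r:\mathcal V\to\{0,\dots,L-1\}}\ \sum_{r(u)\ne r(v)}f_{uv}.
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold on a reciprocal network with $n\geq2$. The largest value of the limit (7) over splittings of depth $L$ is $2/p_0$ if the graph is $(L+1)$-colorable, and $2/(2-\operatorname{cut}_L)$ otherwise.*

*Proof.* Reciprocity gives $f_{uv}=f_{vu}$. Hence, for every $r$,
$$
\sum_{r(v)\le r(u)}f_{uv}=1-\tfrac12\sum_{r(u)\ne r(v)}f_{uv}.\tag{11}
$$
By (8) and (11), $p/\bar\ell\le2$. A proper coloring attains this value through (9) with $k=L+1$.

Suppose the graph is not $(L+1)$-colorable. Then it is not bipartite, so $p_0=1$. If $p>L$, every round-trip duration is a positive multiple of $p$ below $2p$. It therefore equals $p$, and Lemma 3 gives a contradiction. Thus $p\le L$, and (8) and (11) give $\bar\ell/p\ge1-\operatorname{cut}_L/2$. The lags (9), with $k=L$ and a maximum cut, attain equality. ∎

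**Example 4.** Take the barbell graphs of [1], with equal neighbor weights in $\bar W$, $\Lambda=\sigma I$ and $L=2$. The barbell with 6 nodes is 3-colorable and not bipartite, so its largest limiting ratio is 2. The barbell with 10 nodes is not 3-colorable, and a maximum cut contains 13 of its 21 edges. Its largest limiting ratio is $42/29$.

### 4.2 A Special Case: Recent Memory

The lags (9) require an agent to treat her neighbors differently. We now show that differences between agents alone cannot raise the total variance, for suitably normalized noise. Individual memories need not commute with the influence matrix, so the system does not decouple into scalar modes. We use the following matrix inequality in place of Littlewood's principle [10]. Write $\langle\cdot\rangle$ for the mean over the unit circle.

**Lemma 4.** *Let $B$ be any square matrix with $\|B\|<1$. Let $D(z)$ be a matrix polynomial with $D(0)=0$ and $\|D(z)\|\le1$ for $|z|\le1$. Then*
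$$
\big\langle\|(I-DB)^{-1}\|_F^2\big\rangle\le\operatorname{tr}(I-B^*B)^{-1}.
$$
*Equality requires $(I-D^*D)B=0$ on the unit circle.*

*Proof.* Put $Y=(I-DB)^{-1}$ and $F=YD$. Then
$$
Y=I+FB,\qquad F=D(I+BF)=(I+FB)D.
$$
The function $F$ is analytic on the closed disk and vanishes at 0, so $\langle F\rangle=0$. Averaging $F^*F$ and $FF^*$ with these two formulas gives
$$
\langle F^*(I-B^*B)F\rangle=I-\Delta,\qquad\langle F(I-BB^*)F^*\rangle\preceq I,\tag{12}
$$
where $\Delta=\langle(I+BF)^*(I-D^*D)(I+BF)\rangle\succeq0$.

Take a singular value decomposition $B=U[\theta]V^*$, and let $u_l$ be the columns of $U$. Put $y_k=(1-\theta_k^2)^{-1}\ge1$ and $E_{kl}=\langle|(V^*FU)_{kl}|^2\rangle$. The diagonal entries of (12), in the bases $U$ and $V$ respectively, give
$$
\sum_k\frac{E_{kl}}{y_k}=1-u_l^*\Delta u_l,\qquad\sum_l\frac{E_{kl}}{y_l}\le1.
$$
Define the nonnegative multipliers $\alpha_k=(y_k^2-1)/(2y_k)$ and $\alpha_k'=(y_k-1)^2/(2y_k)$. They satisfy $\alpha_k+\alpha_k'=y_k-1$ and
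$$
\frac{\alpha_l}{y_k}+\frac{\alpha_k'}{y_l}-\theta_l^2=\frac{(y_k-y_l)^2}{2y_ky_l}\ge0.
$$
Consequently,
$$
\langle\|Y\|_F^2\rangle=n+\sum_{k,l}E_{kl}\theta_l^2\le\sum_ky_k-\sum_l\alpha_l\,u_l^*\Delta u_l.
$$
This proves the inequality, since $\sum_ky_k=\operatorname{tr}(I-B^*B)^{-1}$.

We have $\alpha_l>0$ whenever $\theta_l>0$, so equality forces $B^*\Delta B=0$. Now $(I+BF)B=BY$, and $Y$ is invertible. Hence $(I-D^*D)B=0$ on the circle. ∎

**Theorem 4.** *Under Assumption 1, consider recent memory with arbitrary individual lag distributions. Suppose that $B$ is normal, as it is on every reciprocal network, and that $q_j=\kappa/m_j$ for a constant $\kappa>0$. Then $J\le J_0$. The inequality is strict if some agent with $\lambda_{ii}>0$ gives positive weight to two different lags.*

*Proof.* Let $D(z)=\sum_\ell z^\ell[\beta^{(\ell)}]$. Then $\|D(z)\|\le1$ on the closed disk, and normality gives $\|B\|=\rho(\bar A)<1$. The generating function of $[m]^{1/2}H(t)[m]^{-1/2}$ is $(I-D(z)B)^{-1}$. By (5), Parseval's identity and normality,
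$$
J=\kappa\big\langle\|(I-DB)^{-1}\|_F^2\big\rangle,\qquad
J_0=\kappa\sum_{k\ge0}\|B^k\|_F^2=\kappa\operatorname{tr}(I-B^*B)^{-1}.
$$
Lemma 4 gives $J\le J_0$.

If agent $i$ mixes two lags, then $|D_{ii}(z)|<1$ somewhere on the circle. If also $\lambda_{ii}>0$, row $i$ of $B$ is nonzero, so equality is impossible. ∎

The hypotheses hold, for instance, when $\bar A$ is symmetric or circulant and all noise variances are equal. They also hold on an undirected graph with equal neighbor weights and $\Lambda=\sigma I$, $0<\sigma<1$, when each link contributes an independent error of the same variance.

**Example 5 (Normality cannot be dropped).** For $n\ge4$, take the ring $1\to2\to\dots\to n-1\to1$. Add a detour $n-3\to n\to1$, entered with weight $\delta\in(0,1)$. Let agent $n$ use lag 2 and all others lag 1. The two cycles have lengths $n-1$ and $n-2$, and both have duration $n-1$. Thus $p=n-1$, $p_0=1$ and $\bar\ell=1+\pi_n\le1+\delta$. By (7), one agent's one-step memory multiplies every agent's variance by at least $(n-1)/(1+\delta)$ in the limit $\sigma\uparrow1$.

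## 5 Conclusion

The comparison model of [1] controls fluctuations as well as stability and equilibria. Under uncorrelated noise, memory multiplies the variance of a nonnegative combination of opinions by at most $4n$. Second-hand influence on a directed ring brings this factor arbitrarily close to $n$. On connected reciprocal networks, the factor for the weighted total variance is below 2, and graph coloring decides when the bound $J_*$ is attained.

We have not determined the best constant in Theorem 1. We conjecture that $4n$ can be replaced by $n$, which Theorem 2 confirms only for individual opinions in the limit of homogeneous weak anchorage, with the splitting fixed. Lemma 1 also relies on time invariance, so it does not cover the time-varying or random memory proposed in [1].
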